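# Local minimizers of constrained nonconvex problems from few gradient calls: a smoothed analysis by Gaussian width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized augmented Lagrangian methods reach approximate stationarity for nonconvex constrained problems in a number of gradient calls polynomial in $1/\epsilon$. We show that, after a Gaussian perturbation of the linear cost, a homotopy method gets within distance $\epsilon$ of a strict local minimizer with a number of gradient calls polylogarithmic in $1/\epsilon$. The bound is polynomial in the problem constants and depends on the dimension only through the Gaussian width of the domain. For equality constraints it requires uniform regularity. For $m$ nonconvex inequality constraints with a randomly relaxed right-hand side, it requires no constraint qualification and grows only like $\log m$. The results count oracle calls; the subproblems solved between calls can be NP-hard.

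**Keywords** Smoothed analysis · Nonlinear constraints · Nonconvex · Local optimality

## 1 Introduction

This paper concerns the nonconvex program

$$\begin{cases}\min\limits_x\ f(x)+g(x)+\langle c,x\rangle\\ A(x)=0,\end{cases}\tag{1}$$

and its inequality-constrained counterpart

$$\begin{cases}\min\limits_x\ f(x)+g(x)+\langle c,x\rangle\\ A_i(x)\le t,\quad i=1,\dots,m.\end{cases}\tag{2}$$

The function $g:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is known and lower semicontinuous, with compact domain $X$. The oscillations of $f$ and $g$ over $X$ sum to at most $\Delta$. Each $\varphi\in\{f,A_1,\dots,A_m\}$ is twice differentiable and satisfies, for all $x,x'\in\mathbb R^d$,

$$\|\nabla^2\varphi(x)\|\le\lambda,\qquad \|\nabla^2\varphi(x)-\nabla^2\varphi(x')\|\le\lambda\|x-x'\|,\qquad \max_X\|\nabla\varphi\|\le\lambda. \tag{3}$$

A *first-order call* returns the values and gradients of these functions at one point. A *second-order call* also returns their Hessians.

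The starting point is the manuscript [1]. Its algorithm HoLAL reaches first-order stationarity for (1) at a sublinear rate, under a nonconvex analogue of Slater's condition called uniform regularity. That work leaves three matters unsettled. Local optimality is discussed only for $g=0$. Fast convergence is tied to restricted strong convexity. Finally, it is unclear how much regularity the constraints need.

We address all three for oracle complexity, in the smoothed model of Spielman and Teng [10]. An adversary fixes $f,g,A$. Then $c\sim\mathcal N(0,\sigma^2I)$ is drawn and given to the algorithm, which must solve the problem with this particular $c$. The relevant size of the problem turns out to be the Gaussian width

$$w:=\mathbb E\max_{x\in X}\langle\xi,x\rangle,\qquad \xi\sim\mathcal N(0,I).$$

It is always at most $\sqrt d\operatorname{diam}X$, and it can be far smaller.

**Vignette: Sparse and simplex-constrained problems.** Let $X$ be the unit $\ell_1$-ball or the probability simplex, so that $w\le\sqrt{2\log(2d)}$. Impose any $m$ smooth nonconvex inequalities. Theorem 2 below locates a strict local minimizer of (2) to accuracy $\epsilon$ with

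$$\operatorname{poly}\big(\log d,\ \log m,\ \log(1/\epsilon)\big)$$

first-order calls, when the remaining constants are fixed. For large $d$, this is far fewer calls than are needed to learn one Hessian. Without the perturbation, the same task can require order $d$ calls even for $m=0$ and $\epsilon=1/4$ (Proposition 2).

**Contributions.** Let $p$ be the failure probability.

- For (1) with any convex $g$, under uniform regularity with constants $\nu,\rho>0$, we get within $\epsilon$ of a strict local minimizer with
$$\operatorname{poly}\big(w,\lambda,\Delta,\sigma,\sigma^{-1},\nu^{-1},\rho^{-1},p^{-1}\big)\cdot\log(m+3)\cdot\log^9(2/\epsilon)$$
first-order calls (Theorem 1). With second-order calls, the accuracy costs only an additive $O(\log\log(1/\epsilon))$.
- For (2) with $t$ uniform on $[0,\tau)$, the same bounds hold with $\tau^{-1}$ in place of $\nu^{-1}$ and $\rho^{-1}$. No constraint qualification is needed, and $g$ may be nonconvex (Theorem 2).
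- The perturbation cannot be dropped, and for equality constraints neither can regularity (Proposition 2).

We neither assume nor establish linear independence of active gradients, strict complementarity, or identification of an active set. The proof shows instead that the nearly optimal points around the current iterate form a set of small Gaussian width. This isolates a minimizer, and it also lets a few random gradient differences stand in for the Hessians.

**Scope.** As in the evaluation-complexity literature [9], we count calls to $f$ and $A$, use exact arithmetic, and allow unrestricted work with $g$. We do not prove polynomial running time in general. Section 4 gives a case in which the subproblems reduce to polynomially many convex programs. If the algorithm sees only the sum $f+\langle c,\cdot\rangle$, the bounds acquire a factor polynomial in $d$ (Corollary 1). No attempt is made to optimize exponents.

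## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We set

$$B(z,r)=\{y\in X:\|y-z\|\le r\},\qquad L=\log(m+3),\qquad \operatorname{osc}(c)=\max_{x,y\in X}\langle c,x-y\rangle.$$

Thus $\mathbb E\operatorname{osc}(c)=2\sigma w$. The Gaussian width of a bounded set $T$ is $w(T)=\mathbb E\sup_{y\in T}\langle\xi,y\rangle$, and it is invariant under translations. Minimizers are always selected measurably.

**Penalty function.** For $\beta>0$, define

$$\Phi_{c,t}(x)=f(x)+g(x)+\langle c,x\rangle+\beta\,\pi_t(A(x)),\qquad \Lambda=(1+\beta)\lambda. \tag{4}$$

For problem (1), we take $\pi_t(a)=\|a\|_\infty$ and set every level $t$ to zero. For problem (2), we take $\pi_t(a)=\max\{0,\max_ia_i-t\}$. In both cases $\pi_t$ is nonnegative, nonincreasing in $t$, and $1$-Lipschitz for $\|\cdot\|_\infty$.

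The penalty vanishes on the feasible set. Hence a feasible strict local minimizer of $\Phi_{c,t}$ is a strict local minimizer of the constrained problem.

**Technical lemmas.** The first lemma collects standard facts; see [23]. Item (ii) follows from the Sudakov–Fernique inequality and item (iii) from Gaussian concentration. Item (iv) is the matrix deviation inequality [24].

**Lemma 1 (Gaussian width)** *For nonempty bounded subsets of $\mathbb R^d$:*

*(i) $\operatorname{diam}T\le\sqrt{2\pi}\,w(T)$.*

*(ii) $w(MT)\le\|M\|\,w(T)$ for every matrix $M$.*

*(iii) If $T_1,\dots,T_k$ lie in the ball of radius $R$ about $0$, then $w(\bigcup_iT_i)\le\max_iw(T_i)+R\sqrt{2\log k}$.*

*(iv) If $Q=-Q$ and $\Xi\in\mathbb R^{n\times d}$ has independent standard Gaussian entries, then*
$$\mathbb E\sup_{u\in Q}\big|\|\Xi u\|-\sqrt n\|u\|\big|\lesssim w(Q).$$

Our basic operation is a trust-region step for (4), with curvature estimated along $n$ random directions.

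**Definition 1 (Sketched step)** Fix $z\in X$, $r>0$, $n\ge1$, and $(c,t)$. Draw independent $\xi_1,\dots,\xi_n\sim\mathcal N(0,I)$ and put $\alpha_l=r/\|\xi_l\|^3$. For each $\varphi\in\{f,A_1,\dots,A_m\}$, form

$$b_l=\frac{\nabla\varphi(z+\alpha_l\xi_l)-\nabla\varphi(z)}{\alpha_l},$$

$$\tilde\varphi(z+q)=\varphi(z)+\langle\nabla\varphi(z),q\rangle+\frac12\operatorname{clip}\Big(\frac1n\sum_{l=1}^n\langle\xi_l,q\rangle\langle b_l,q\rangle\Big),$$

where $\operatorname{clip}$ is the projection onto $[-\lambda r^2,\lambda r^2]$. Let $\tilde\Phi$ be (4) with every $\varphi$ replaced by $\tilde\varphi$. Then $\operatorname{Step}(z,r,n;c,t)$ is a point of $B(z,r)$ that minimizes $\tilde\Phi$ there up to an additive error $\Lambda r^2/\sqrt n$.

A step makes $n+1$ first-order calls. Its accuracy depends only on the width of a sublevel set, as shown in Appendix C.

**Lemma 2 (Accuracy of a step)** *Let $V=\min_{B(z,r)}\Phi_{c,t}$ and $T=\{y\in B(z,r):\Phi_{c,t}(y)\le V+3\Lambda r^2\}$. Then $z^+=\operatorname{Step}(z,r,n;c,t)$ satisfies*

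$$\mathbb E\big[\Phi_{c,t}(z^+)-V\big]\lesssim\frac{\Lambda r\,\big(w(T)+r\sqrt L\big)}{\sqrt n}+\Lambda r^3. \tag{5}$$

A *second-order step* uses the quadratic Taylor polynomials in place of $\tilde\varphi$ and minimizes exactly. It makes one second-order call. By (3), its error is at most $\Lambda r^3/3$, so it also satisfies (5).

## 3 Uniform Regularity

In this section and in Theorem 1, $g$ is convex. We write $N_X(x)$ for the normal cone to $X$ at $x$.

**Definition 2 (Uniform regularity)** Problem (1) is uniformly regular with constants $\nu,\rho>0$ if

$$\operatorname{dist}\big(-\mathrm DA(x)^\top v,\ N_X(x)\big)\ge\nu\|v\|_1$$

for all $v\in\mathbb R^m$ and all $x\in X$ with $\|A(x)\|_\infty\le\rho$.

When $g$ is an indicator function, this is the condition of [1, Definition 2] with the subspace taken to be $\mathbb R^d$, imposed only near the feasible set. The use of $\|v\|_1$ changes $\nu$ by a factor of at most $\sqrt m$, so $1/\nu$ carries a dependence on $m$. The condition is a uniform version of Robinson's constraint qualification [17], and it allows nonunique multipliers.

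The usual threshold for exactness of a penalty involves the Lipschitz constant of the objective, and hence $\|c\|\approx\sigma\sqrt d$. The next result, proved in Appendix F, replaces $\|c\|$ by $\operatorname{osc}(c)$.

**Proposition 1** *Suppose that (1) is uniformly regular, and put $\ell=\min(\nu,\rho)/(2\lambda)$. If*

$$\beta\nu\ell/2>\lambda\ell+\Delta+\operatorname{osc}(c),$$

*then every local minimizer $x\in X$ of $\Phi_{c,0}$ with $\|A(x)\|_\infty\le\rho/2$ satisfies $A(x)=0$.*

## 4 Homotopy Algorithm

HoLAL varies the penalty weight. Our method fixes the weight and moves the linear cost along a random path that ends at the given $c$. The path is built from the Ornstein–Uhlenbeck transitions

$$\mathsf O_u(c)=e^{-u}c+\sigma\sqrt{1-e^{-2u}}\,\xi,\qquad\xi\sim\mathcal N(0,I),$$

with a fresh $\xi$ at each use. These transitions are reversible with respect to $\mathcal N(0,\sigma^2I)$, and $\mathsf O_h\circ\mathsf O_u$ has the law of $\mathsf O_{u+h}$.

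Given $p\in(0,1/2)$ and $\beta$, set

$$D=\Delta+\sigma(1+w),\qquad \chi=1+\frac{\Lambda D}{\sigma^2},\qquad r=\frac{p^3}{\chi},\qquad N=\Big\lceil\Big(\frac{D}{\sigma pr}\Big)^2\Big\rceil,$$

$$r_j=4^{-j}r,\qquad n_j=\Big\lceil\chi^4L\Big(\frac{j+1}{p}\Big)^8\Big\rceil. \tag{6}$$

Then $N\ge2$ and

$$\frac{D}{\sigma p}\le r\sqrt N\le\frac{2D}{\sigma p},\qquad \frac{\Lambda r\sqrt N}{\sigma}\le\frac{2\chi}{p},\qquad N\Lambda r^2\le\frac{4\chi D}{p^2},\qquad N\Lambda r^3\le4pD. \tag{7}$$

---

**Algorithm 1** Homotopy in the linear cost

**Input:** The cost $c$, the level $t$, the parameters (6), levels $0=t_0\le\dots\le t_N$, and $x_0\in X$ with $\beta\pi_0(A(x_0))\le D$. For problem (1), all levels are zero.

1. **(Random length)** Draw $K$ uniformly from $\{0,\dots,N-1\}$.
2. **(Path of costs)** Set $c_{K+1}=c$. For $k=K,\dots,0$, set $c_k=\mathsf O_{u_k}(c_{k+1})$, where the $u_k$ are independent exponential variables with mean $1/N$.
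3. **(Homotopy)** For $k=0,\dots,K-1$, set $x_{k+1}=\operatorname{Step}(x_k,r,n_0;c_{k+1},t_{k+1})$.
4. **(Refinement)** Set $z_0=x_K$. For $j=0,1,\dots$, set $z_{j+1}=\operatorname{Step}(z_j,r_j,n_j;c,t)$.

*Second-order variant:* use second-order steps, and take $r_j=\theta_jr$ with $\theta_0=1$ and $\theta_{j+1}=\theta_j^{4/3}/4$.

---

Every feasible point is an admissible $x_0$.

By reversibility, the algorithm has the same law as the following *forward process*, which we use in all proofs. Draw $c_0\sim\mathcal N(0,\sigma^2I)$ and set $c_{k+1}=\mathsf O_{u_k}(c_k)$. Run Step 3 for all $k<N$. Then draw $K$ independently, set $c=c_{K+1}$, and run Step 4.

In the forward process, let $B_k=B(x_k,r)$. Define the available gain and the error of step $k$ by

$$\Gamma_k=\Phi_{c_{k+1},t_k}(x_k)-\min_{B_k}\Phi_{c_{k+1},t_{k+1}},\qquad e_k=\Phi_{c_{k+1},t_{k+1}}(x_{k+1})-\min_{B_k}\Phi_{c_{k+1},t_{k+1}}.$$

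Both are nonnegative and integrable. For $t\in[t_k,t_{k+1}]$, define the sublevel set

$$S_{k,t}(\delta)=\Big\{y\in B_k:\ \Phi_{c_{k+1},t}(y)\le\min_{B_k}\Phi_{c_{k+1},t}+\delta\Big\}.$$

If this set is wide, running the cost for an extra time $h$ creates a gain of order $\sqrt h$. Because the waiting times are exponential, the extra time can raise the expected gain only by an amount of order $h$. This comparison gives the following lemma, proved in Appendix D.

**Lemma 3 (Sublevel sets are narrow)** *Fix $k<N$, $t\in[t_k,t_{k+1}]$ and $h\in(0,1/N]$. Let $\delta\ge0$ be a function of $(x_k,c_{k+1})$. Then*

$$\sigma\sqrt h\ \mathbb E\,w(S_{k,t}(\delta))\le\mathbb E\delta+2h\,(N\,\mathbb E\Gamma_k+D). \tag{8}$$

The gains in turn have a bounded sum, since the increments of the cost have nearly zero conditional mean. The proof is in Appendix E.

**Lemma 4 (Total gain)** *If $p$ is below an absolute constant, then*

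$$\sum_{k<N}\mathbb E\Gamma_k\lesssim D,\qquad \max_{k<N}\mathbb E\,\Phi_{c_{k+1},t_k}(x_k)-\min_X(f+g)\lesssim D.$$

These lemmas yield the main result, proved in Appendix A.

**Theorem 1 (Smoothed oracle complexity)** *Suppose that (3) holds, $g$ is convex, and (1) is uniformly regular. Let $c\sim\mathcal N(0,\sigma^2I)$. With $\ell$ as in Proposition 1, run Algorithm 1 with*

$$\beta=\frac{D}{p\rho}+\frac{2\lambda}{\nu}+\frac{4D}{p\nu\ell}.$$

*With probability at least $1-Cp$, where $C$ is an absolute constant, problem (1) has a strict local minimizer $x^\star$ such that*

$$\|z_j-x^\star\|\le r_j\qquad\text{for every }j\ge0.$$

*On this event, for every $\epsilon\in(0,1)$, a point within $\epsilon$ of $x^\star$ is reached after*

$$O\left(\frac{\chi^4\log(m+3)}{p^8}\Big(\frac{D^2\chi^2}{\sigma^2p^8}+\log^9\frac2\epsilon\Big)\right) \tag{9}$$

*first-order calls. The second-order variant has the same guarantee, and the number of its second-order calls is*

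$$O\Big(\frac{D^2\chi^2}{\sigma^2p^8}+\log\log\frac4\epsilon\Big). \tag{10}$$

**Uniform regularity.** The analysis of HoLAL needs $\nu$ to exceed a threshold. Here every $\nu>0$ is allowed, at a cost polynomial in $1/\nu$.

**Running time.** The proof of convergence with radii $r_j=4^{-j}r$ uses the steps only through (5). Suppose that all constraints are contained in the convex function $g$, and that $\nabla^2f$ has at most $k$ negative eigenvalues at each point of $X$. The approximation scheme of Vavasis [25] then gives steps satisfying (5), as follows.

Write $\nabla^2f(z)=P-MM^\top$, with $P\succeq0$, $M\in\mathbb R^{d\times k}$ and $\|M\|^2\le\lambda$. For $a\in\mathbb R^k$, replace $-\|M^\top q\|^2$ by $\|a\|^2-2\langle a,M^\top q\rangle$. This makes the Taylor model convex and raises it by $\frac12\|a-M^\top q\|^2$. Let $a$ range over a net of mesh $\sqrt\lambda\,rn^{-1/4}$ in the ball of radius $\sqrt\lambda\,r$. One step then reduces to at most $(3n^{1/4})^k$ convex programs. For fixed $k$, the whole method solves a number of convex programs polynomial in the problem constants and in $\log(1/\epsilon)$.

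## 5 Constraints without Regularity

For inequalities, the right-hand side can move along the homotopy together with the cost. Since relaxing the constraints can only lower $\Phi_{c,t}$, this removes the need for a constraint qualification. The proof is in Appendix B.

**Theorem 2 (No constraint qualification)** *Suppose that (3) holds and that a point $x_0\in X$ with $\max_iA_i(x_0)\le0$ is given. Neither $g$ nor $X$ need be convex. Let $c\sim\mathcal N(0,\sigma^2I)$, and let $t$ be independent and uniform on $[0,\tau)$. Run Algorithm 1 with*

$$\beta=\frac{D}{p\tau},\qquad t_k=\frac{k\tau}{N},\qquad K=\Big\lfloor\frac{Nt}{\tau}\Big\rfloor.$$

*Then the conclusions of Theorem 1, including (9) and (10), hold for problem (2).*

Here $m$ enters only through the factor $\log(m+3)$ in (9), and it does not enter (10). Applied to $(A,-A)$, the theorem covers the relaxation $\|A(x)\|_\infty\le t$ of arbitrary smooth equality constraints.

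**Unobserved perturbations.** The algorithm uses $c$ to generate its path. This knowledge can be dispensed with, as shown in Appendix G.

**Corollary 1** *Suppose that the oracle gives access only to $f+\langle c,\cdot\rangle$ and $A$, and that $c$ is not revealed. Then Theorems 1 and 2 hold for a modified algorithm, with $\sigma,\lambda,\Delta$ replaced by $p\sigma/\sqrt d$, $\ \lambda+\sigma\sqrt d/p$, and $\Delta+2\sigma w/p$.*

**Limits.** Let $g$ be the indicator of the unit $\ell_1$-ball. Fix a smooth function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, and put

$$\psi_i(x)=\zeta(\|x\|^2)\max\{0,x_i-\tfrac12\}^3.$$

These functions satisfy (3) with an absolute constant $\lambda$, and $w\le\sqrt{2\log(2d)}$. The following lower bound is therefore exponential in $w^2$. It is proved in Appendix H.

**Proposition 2** *Let $i$ be uniform on $\{1,\dots,d\}$, and consider either of these problems:*

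*(a) $f=-\psi_i$, $c=0$, and no functional constraints;*

*(b) $f=0$ and $A=\psi_i-t$ in (1), where $c$ and $t\in(0,1/8]$ have any distribution independent of $i$.*

*Any randomized algorithm making $q$ second-order calls returns a point within $1/4$ of a strict local minimizer with probability at most $(16q+25)/d$.*

In (b) the problem is feasible, and the violation $t$ of the starting point $0$ can be arbitrarily small.

## 6 Related Works

For the template (1), inexact augmented Lagrangian methods reach $\epsilon$-stationarity in $\tilde O(\epsilon^{-3})$ first-order calls [2, 3]. Recent methods reach $O(\epsilon^{-2})$ calls with more expensive steps or further structure; see [4, 5]. These guarantees hold for every cost vector, but they concern stationarity.

In the worst case, dimension-free bounds must be polynomial in $1/\epsilon$ [6]. For deterministic first-order methods, $\Omega(\epsilon^{-2})$ objective calls are needed even when $f$ is quadratic and access to $g$ is unrestricted [7]. Approaching a local minimizer of a quadratic over a polytope is NP-hard [8]. That result concerns worst-case running time, and our theorems do not affect it.

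Smoothed analysis gives polynomial bounds on the condition number of linear programs [11]. Cortild and Cartis [12] develop smoothed complexity for standard continuous methods, with improved accuracy dependence for convex and radially monotone problems. For Burer–Monteiro factorizations, perturbations make approximate second-order points nearly optimal [13, 14], by arguments specific to low-rank matrices. That generic perturbations produce well-behaved minimizers is classical [15, 16], but those results carry no complexity bound. None of these works gives a bound polylogarithmic in $1/\epsilon$ for general nonconvex constrained problems.

Several ingredients have precedents.

- Lemma 3 is related to the isolation lemma [19] and to the winner gap of Beier and Vöcking [20]. Those results concern a global optimum over a fixed set, whereas our ball $B_k$ depends on the perturbation.
- Gaussian smoothing of a maximum and random-walk perturbations are familiar from online learning [21, 22].
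- Sketch sizes governed by Gaussian width appear in convex optimization in the work of Pilanci and Wainwright [26].
- Trust-region steps on exact penalties go back to Fletcher [27].
- Appendix B is a quantitative form of Clarke's observation that inequality-constrained problems are calm for almost every right-hand side [18].

## A Proof of Theorem 1

We may assume that $p$ is small enough for Lemma 4, since otherwise the claim is vacuous for large $C$. The first three parts below apply to both (1) and (2). They use only that $K$ is uniform, that $t\in[t_K,t_{K+1}]$, and that $(K,t)$ is independent of the forward process. Write $\Phi=\Phi_{c,t}$ and $S(\delta)=S_{K,t}(\delta)$.

**An isolated interior minimizer.** Average (8) over $(K,t)$ and apply Lemma 4. This gives

$$\sigma\sqrt h\ \mathbb E\,w(S(\delta))\lesssim\mathbb E\delta+hD,\qquad0<h\le1/N. \tag{11}$$

For a constant $\delta>0$, the choice $h=\min(\delta/D,1/N)$ yields

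$$\mathbb E\,w(S(\delta))\lesssim\frac{\sqrt{D\delta}+\delta\sqrt N}{\sigma}. \tag{12}$$

Let $\delta\to0$ and use Lemma 1(i). Almost surely, $\Phi$ has a unique minimizer $x^\star$ on $B_K$.

Next take $\delta=\Phi(x_K)-\Phi(x^\star)$. Then $\delta\le\Gamma_K$, so $\mathbb E\delta\lesssim D/N$. Both $x_K$ and $x^\star$ belong to $S(\delta)$. By (11) with $h=1/N$, and by (7),

$$\mathbb E\|x^\star-x_K\|\lesssim\frac{D}{\sigma\sqrt N}\le pr.$$

The event $\mathcal E_0=\{\|x^\star-x_K\|\le r/2\}$ therefore fails with probability $O(p)$. On $\mathcal E_0$, the point $x^\star$ is a strict local minimizer of $\Phi$.

**First-order refinement.** Let $\mathcal E_j$ be the event that $\mathcal E_0$ holds and $\|z_i-x^\star\|\le r_i$ for all $i\le j$. On $\mathcal E_j$,

$$x^\star\in B(z_j,r_j)\subseteq B_K. \tag{13}$$

For $j=0$ the two balls coincide. For $j\ge1$ the inclusion follows from $r/2+2r_j\le r$.

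By (13), the set $T$ of Lemma 2 for step $j$ lies in $S(3\Lambda r_j^2)$ on $\mathcal E_j$. By (12) and (7),

$$\mathbb E\,w(S(3\Lambda r_j^2))\lesssim r_j\sqrt\chi+r_j\chi/p\lesssim r_j\chi/p.$$

The sketch in step $j$ is independent of everything drawn before it. Lemma 2 and (6) thus give

$$\mathbb E\big[(\Phi(z_{j+1})-\Phi(x^\star))\mathbf 1_{\mathcal E_j}\big]\lesssim\Lambda r_j^2\Big(\frac{\chi\sqrt L}{p\sqrt{n_j}}+r_j\Big)\le\frac{\Lambda r_j^2p^3}{\chi}\big((j+1)^{-4}+4^{-j}\big).$$

Put $p_j=p(j+1)^{-4/3}$ and $\delta_j=(p_j\sigma r_j)^2/D$. Since $\Lambda D/\sigma^2\le\chi$, Markov's inequality gives

$$\mathbb P\big(\mathcal E_j,\ z_{j+1}\notin S(\delta_j)\big)\lesssim p\,(j+1)^{8/3}\big((j+1)^{-4}+4^{-j}\big). \tag{14}$$

By (12) and (7), we also have $\mathbb E\,w(S(\delta_j))\lesssim p_jr_j+p_j^2r_j/p\lesssim p_jr_j$. Hence

$$\mathbb P\big(\operatorname{diam}S(\delta_j)>r_{j+1}\big)\lesssim p_j. \tag{15}$$

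If $\mathcal E_j$ holds and neither event in (14) or (15) occurs, then $\mathcal E_{j+1}$ holds. Both bounds sum over $j$ to $O(p)$. Thus all the events $\mathcal E_j$ hold with probability $1-O(p)$.

**Second-order refinement.** Here $r_j\le4^{-j}r$, so (13) still holds on $\mathcal E_j$. On that event, $z_{j+1}\in S(\Lambda r_j^3)$. Using $\chi r=p^3$ in (12) and (7), we get

$$\mathbb E\,w(S(\Lambda r_j^3))\lesssim p^{3/2}\theta_j^{3/2}r+p^2\theta_j^3r\lesssim p\,\theta_j^{3/2}r.$$

The diameter of this set therefore exceeds $r_{j+1}=\theta_j^{4/3}r/4$ with probability $O(p\,\theta_j^{1/6})$. Since $\theta_j\le4^{-j}$, these probabilities also sum to $O(p)$.

**Feasibility.** Now consider problem (1). Since $\Phi(x^\star)\le\Phi(x_K)$,

$$\beta\|A(x^\star)\|_\infty\le\Phi(x_K)-\min_X(f+g)-\min_{x\in X}\langle c,x\rangle.$$

By Lemma 4, the right side has expectation $O(D)$. As $\beta\ge D/(p\rho)$, we obtain $\mathbb P(\|A(x^\star)\|_\infty>\rho/2)\lesssim p$. Also $\mathbb P(\operatorname{osc}(c)>D/p)\le2p$. Outside these two events,

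$$\beta\nu\ell/2>\lambda\ell+2D/p\ge\lambda\ell+\Delta+\operatorname{osc}(c).$$

On $\mathcal E_0$, Proposition 1 then gives $A(x^\star)=0$. So $x^\star$ is a strict local minimizer of (1).

**Number of calls.** The homotopy makes at most $N(n_0+1)$ first-order calls. The refinement needs $J=O(\log(2/\epsilon))$ steps, which make $\sum_{j<J}(n_j+1)\lesssim n_0J^9$ calls. This proves (9).

In the second-order variant, $\log(1/\theta_j)\ge(4/3)^{j-1}\log4$ for $j\ge1$, and each step makes one call. This proves (10). ∎

## B Proof of Theorem 2

The index $K$ is uniform and $t\in[t_K,t_{K+1})$. The first three parts of Appendix A and the count of calls therefore apply, and none of them uses convexity. It remains to show that $x^\star$ is feasible with probability $1-O(p)$.

Fix a realization of the forward process and an index $k$. On $[t_k,t_{k+1}]$, the function

$$V_k(t)=\min_{B_k}\Phi_{c_{k+1},t}$$

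is nonincreasing and $\beta$-Lipschitz. Moreover, $V_k(t_k)-V_k(t_{k+1})\le\Gamma_k$.

Call $t\in[t_k,t_{k+1})$ *bad* if some minimizer $y$ defining $V_k(t)$ has $\max_iA_i(y)>t$. Evaluating at this $y$ shows that $V_k(t+h)\le V_k(t)-\beta h$ for all small $h>0$. So $V_k'\le-\beta$ at almost every bad $t$, while $V_k'\le0$ almost everywhere. The bad levels in this interval therefore have measure at most $\Gamma_k/\beta$.

Since $t$ is uniform and independent of the forward process, Lemma 4 gives

$$\mathbb P(x^\star\text{ is infeasible})\le\frac1{\beta\tau}\sum_{k<N}\mathbb E\Gamma_k\lesssim p.\qquad∎$$

## C Proof of Lemma 2

On $B(z,r)$, both $\varphi$ and $\tilde\varphi$ are within $\lambda r^2/2$ of the linearization of $\varphi$ at $z$. Hence

$$|\tilde\varphi-\varphi|\le\lambda r^2,\qquad|\tilde\Phi-\Phi_{c,t}|\le\Lambda r^2. \tag{16}$$

It follows that $z^+\in T$. Every minimizer of $\Phi_{c,t}$ on $B(z,r)$ also lies in $T$, so

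$$\Phi_{c,t}(z^+)-V\le2\sup_T|\tilde\Phi-\Phi_{c,t}|+\Lambda r^2/\sqrt n. \tag{17}$$

The set $T$ does not depend on the sketch. Write $H_\varphi=\nabla^2\varphi(z)$, and let $Q$ be the union of the $4(m+1)$ sets $\pm(I\pm H_\varphi/\lambda)(T-z)$. Then $Q$ is symmetric and lies in the ball of radius $2r$. By Lemma 1(ii) and (iii), $w(Q)\lesssim w(T)+r\sqrt L$.

Let $\Xi$ have rows $\xi_l^\top$, and put $Z=\sup_{u\in Q}\big|\|\Xi u\|/\sqrt n-\|u\|\big|$. Lemma 1(iv) gives

$$\mathbb EZ\lesssim\big(w(T)+r\sqrt L\big)/\sqrt n. \tag{18}$$

For $q\in T-z$, put $u_\pm=q\pm H_\varphi q/\lambda\in Q$. Then

$$\langle q,H_\varphi q\rangle=\frac\lambda4\big(\|u_+\|^2-\|u_-\|^2\big),\qquad\langle\Xi q,\Xi H_\varphi q\rangle=\frac\lambda4\big(\|\Xi u_+\|^2-\|\Xi u_-\|^2\big).$$

Therefore

$$\Big|\frac1n\langle\Xi q,\Xi H_\varphi q\rangle-\langle q,H_\varphi q\rangle\Big|\le\frac\lambda2Z(Z+4r).$$

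By (3), $\|b_l-H_\varphi\xi_l\|\le\lambda\alpha_l\|\xi_l\|^2/2$. Replacing $H_\varphi\xi_l$ by $b_l$ thus changes the sketched quadratic form by at most $\lambda r^3/2$. Clipping cannot increase the error, because $|\langle q,H_\varphi q\rangle|\le\lambda r^2$. Adding the Taylor remainder and using (16), we obtain for every $\varphi$

$$\sup_T|\tilde\varphi-\varphi|\lesssim\lambda\min\{r^2,\ Z(Z+r)+r^3\}\lesssim\lambda(rZ+r^3).$$

Since $\pi_t$ is $1$-Lipschitz for $\|\cdot\|_\infty$, it follows that $\sup_T|\tilde\Phi-\Phi_{c,t}|\lesssim\Lambda(rZ+r^3)$. Combining this with (17) and (18) proves (5). ∎

## D Proof of Lemma 3

For $a\in\mathbb R^d$, define

$$U(a)=\Phi_{a,t}(x_k)-\min_{B_k}\Phi_{a,t}\ge0.$$

Write $c=c_{k+1}$ and $S=S_{k,t}(\delta)$. Monotonicity in the level gives $U(c)\le\Gamma_k$.

Let $c'=e^{-h}c+s\eta$, where $s=\sigma\sqrt{1-e^{-2h}}$ and $\eta\sim\mathcal N(0,I)$ is independent of everything else. Since $h\le1/2$, we have $s\ge\sigma\sqrt h$.

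*Upper bound on $U(c')$.* Condition on $(c_k,x_k)$, which fixes the function $U$. Then $c$ has the law of $\mathsf O_u(c_k)$ and $c'$ has the law of $\mathsf O_{u+h}(c_k)$, where $u$ is exponential with mean $1/N$. The density of $u+h$ is at most $e^{hN}$ times that of $u$. Since $U\ge0$ and $hN\le1$,

$$\mathbb EU(c')\le e^{hN}\,\mathbb EU(c)\le\mathbb EU(c)+2hN\,\mathbb E\Gamma_k. \tag{19}$$

*Lower bound on $U(c')$.* For every $y\in S$,

$$\begin{aligned}U(c')&\ge\Phi_{c',t}(x_k)-\Phi_{c',t}(y)\\&\ge U(c)-\delta+\langle c'-c,\ x_k-y\rangle\\&\ge U(c)-\delta-h\operatorname{osc}(c)+s\langle\eta,\ x_k-y\rangle.\end{aligned}$$

Take the supremum over $y\in S$ and then expectations. Since $\eta$ is independent of $(x_k,S)$,

$$\mathbb EU(c')\ge\mathbb EU(c)-\mathbb E\delta-2h\sigma w+s\,\mathbb E\,w(S). \tag{20}$$

Comparing (19) with (20), and using $\sigma w\le D$, proves (8). ∎

## E Proof of Lemma 4

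Put

$$F_k=\mathbb E\,\Phi_{c_k,t_k}(x_k)-\min_X(f+g),\qquad G=\sum_{k<N}\mathbb E\Gamma_k,\qquad E=\sum_{k<N}\mathbb Ee_k.$$

The definitions of $\Gamma_k$ and $e_k$ give

$$F_{k+1}=F_k+\mathbb E\langle c_{k+1}-c_k,x_k\rangle-\mathbb E\Gamma_k+\mathbb Ee_k. \tag{21}$$

Given $(c_k,x_k)$, the mean of $c_{k+1}$ is $\frac N{N+1}c_k$. Since $c_k\sim\mathcal N(0,\sigma^2I)$ and $x_k\in X$,

$$\mathbb E\langle c_{k+1}-c_k,x_k\rangle=\frac{\mathbb E\langle-c_k,x_k\rangle}{N+1}\le\frac{\sigma w}{N}. \tag{22}$$

Moreover, $F_0\le\Delta+D$ and $F_N\ge-\sigma w$. Summing (21) yields

$$G\le3D+E. \tag{23}$$

We now bound $E$ in terms of $G$. Lemma 3 with $h=1/N$ gives

$$\sum_{k<N}\mathbb E\,w\big(S_{k,t_{k+1}}(3\Lambda r^2)\big)\lesssim\frac{\sqrt N}{\sigma}\big(N\Lambda r^2+G+D\big).$$

Insert this in Lemma 2, and use (7) together with $\sqrt{n_0}\ge\chi^2\sqrt L/p^4$:

$$E\lesssim\frac1{\sqrt{n_0}}\left[\frac\chi p\Big(\frac{\chi D}{p^2}+G+D\Big)+\frac{\chi D\sqrt L}{p^2}\right]+pD\lesssim p\,(G+D).$$

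Since $G$ is finite, (23) gives $G\lesssim D$ and $E\lesssim D$ once $p$ is below an absolute constant.

Finally, (21) and (22) show that, for every $k<N$,

$$\mathbb E\,\Phi_{c_{k+1},t_k}(x_k)-\min_X(f+g)\le F_0+\sigma w+E\lesssim D.\qquad∎$$

## F Proof of Proposition 1

Let $J=\mathrm DA(x)$, and consider the compact convex set $Y=\{J(y-x):y\in B(x,\ell)\}$. We first show that

$$Y\supseteq\{a:\|a\|_\infty\le\nu\ell/2\}. \tag{24}$$

Suppose not. By separation, there are $v$ with $\|v\|_1=1$ and $\nu'\in(0,\nu/2)$ such that $\langle v,a\rangle>-\nu'\ell$ for all $a\in Y$. The convex function

$$y\mapsto\langle J^\top v,y-x\rangle+\nu'\|y-x\|$$

vanishes at $x$ and is positive at all points of $X$ at distance $\ell$ from $x$. Its minimum over $B(x,\ell)$ is therefore attained at some $y$ with $\|y-x\|<\ell$. The optimality condition at $y$ gives $\operatorname{dist}(-J^\top v,N_X(y))\le\nu'$.

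By (3), $\|(\mathrm DA(y)-J)^\top v\|\le\lambda\ell\le\nu/2$ and $\|A(y)\|_\infty\le\rho/2+\lambda\ell\le\rho$. Thus $\operatorname{dist}(-\mathrm DA(y)^\top v,N_X(y))<\nu$, contradicting Definition 2. This proves (24).

Now suppose that $A(x)\ne0$. By (24), some $\hat x\in B(x,\ell)$ satisfies

$$J(\hat x-x)=-\frac{\nu\ell}{2}\,\frac{A(x)}{\|A(x)\|_\infty}.$$

Put $x_s=x+s(\hat x-x)$ for small $s>0$. Then $\|A(x_s)\|_\infty=\|A(x)\|_\infty-s\nu\ell/2+O(s^2)$. By convexity, $g(x_s)\le g(x)+s\Delta$. Hence

$$\Phi_{c,0}(x_s)\le\Phi_{c,0}(x)+s\big(\lambda\ell+\Delta+\operatorname{osc}(c)-\beta\nu\ell/2\big)+O(s^2).$$

The coefficient of $s$ is negative, which contradicts local minimality. ∎

## G Proof of Corollary 1

Let $\sigma'=p\sigma/\sqrt d$, and draw $c'\sim\mathcal N(0,\sigma'^2I)$ independently of $c$. Run Algorithm 1 with the smooth term $f+\langle c-c',\cdot\rangle$, which the oracle allows us to evaluate, and with the known cost $c'$. The resulting objective is the given one.

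For a fixed vector $a$, the total variation distance between the laws of $c-a$ and $c$ is at most $\|a\|/(2\sigma)$. The laws of $(c-c',c')$ and $(c,c')$ are therefore within $\mathbb E\|c'\|/(2\sigma)\le p/2$ of each other.

Under the second law, the smooth term $f+\langle c,\cdot\rangle$ is independent of $c'$. With probability at least $1-2p$, we have $\|c\|\le\sigma\sqrt d/p$ and $\operatorname{osc}(c)\le2\sigma w/p$. Conditionally on such a $c$, Theorems 1 and 2 apply with the stated constants. The total failure probability is $O(p)$. ∎

## H Proof of Proposition 2

In (a), the objective on $X$ is locally constant where $x_i<1/2$. Where $1/2\le x_i<1$, it strictly decreases toward the $i$th coordinate vector. That vector is thus the only strict local minimizer. In (b), every feasible point has $x_i>1/2$. In both cases a successful output $\hat x$ has $\|\hat x\|\le5/4$ and $\hat x_i\ge1/4$. A fixed output can therefore succeed for at most $25$ indices.

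Fix $(c,t)$ and the random choices of the algorithm, and run it with $\psi_i$ replaced by zero. A call at $x$ distinguishes $\psi_i$ from zero only if $\|x\|\le2$ and $x_i\ge1/2$, which holds for at most $16$ indices. For all but $16q$ indices, the actual run coincides with this one and has the same output. The algorithm thus succeeds for at most $16q+25$ of the $d$ indices. ∎
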